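# Optimal-Depth Stacks of Linear Dynamical Systems for Lipschitz RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaul [2020] proved that a stack of $T$ linear dynamical systems (LDS) reproduces $T$ steps of a nonlinear RNN, and asked what shallow stacks can guarantee. We answer this for every fixed state size, using layers with data-dependent coefficients. Any RNN whose steps are 1-Lipschitz is approximated to inverse-polynomial accuracy by a stack of polylogarithmic depth and polylogarithmic width. Alternatively, constant depth suffices at width $T^\gamma$, for any $\gamma>0$. The RNN need not be smooth and need not forget, and it is accessed only as a black box. More generally, for $\lambda$-Lipschitz steps, states of norm at most $R$, and error $\epsilon$, the optimal depth at width $T^\gamma$ is $\Theta(\min\{T,\,1+\log_T(\lambda^{T-1}R/\epsilon)\})$.

## 1 Introduction

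An LDS can be run by a parallel scan, so a shallow stack of LDS is an attractive replacement for a nonlinear RNN. Two kinds of guarantees support this replacement. The first holds for every RNN but requires $T$ layers, which gives up the speedup [Kaul, 2020, Proposition 5; Gonzalez et al., 2024]. The second gives few layers, but assumes that the RNN is smooth and forgets its past exponentially fast [Gonzalez et al., 2025; Tanoh and Linderman, 2026]. Neither gives a speedup for networks designed to remember, such as a ReLU RNN whose transition matrix is orthogonal.

We show that smoothness and forgetting are both unnecessary when the state size $n$ is fixed. The table compares worst-case guarantees for RNNs whose steps are 1-Lipschitz in the Euclidean norm, with polynomially bounded states and inverse-polynomial error.

| Method | Depth | Width |
|---|---|---|
| LDStack, parallel Newton methods | $T$ | $O(n)$ |
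| Tabulation on a grid | $O(1)$ | $T^{O(n)}$ |
| Theorem 1, narrow | $O(\log^{2n}T)$ | $(\log T)^{O(n^2)}$ |
| Theorem 1, shallow | $O(1)$ | $T^\gamma$, for any $\gamma>0$ |

The narrow stack runs in polylogarithmic time with $T\,\mathrm{polylog}(T)$ work. To our knowledge, no such algorithm was known for general 1-Lipschitz recurrences, even in the plane. The construction also handles expansive RNNs. At width $T^\gamma$, Theorem 2 shows that its depth is optimal, up to a constant factor, for every Lipschitz constant $\lambda\ge1$ and every nontrivial accuracy.

**Summary of Main Ideas.** We (1) replace the RNN by a small Markov chain that rounds its states without bias, (2) make rounding rare by solving RNNs of size $n-1$, and (3) repeat, using each solution to place the states of the next chain.

The distribution of a Markov chain evolves by an LDS. In step (1), its mean is an approximate trajectory, with an error certificate that holds against *every* true trajectory. The size of the certificate is at most the total variance added by rounding.

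Rounding to a grid at all $T$ steps adds too much variance. Step (2) avoids this. Given two certified paths, the squared distance from any trajectory to either of them is nearly nonincreasing. The difference of these squared distances is affine. Hence one coordinate of the state has bounded total variation, however long the sequence is. We freeze that coordinate and solve recursively for the other $n-1$. The chain follows these solutions, and jumps occasionally to account for the frozen coordinate.

The two paths are the current estimate and a displaced copy, called a guide. In step (3), guides on short intervals produce guides on longer intervals, with no loss of quality. A guide becomes useless if it approaches the estimate. When this happens the dynamics have contracted, and the contraction pays for choosing another guide.

**Outline.** Section 2 defines stacks. Sections 3 and 4 develop the chain and the reduction in dimension. Section 5 assembles the main theorem and gives the lower bound. The appendix contains the longer proofs.

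## 2 Stacks of Linear Dynamical Systems

We write an RNN as

$$h_t=f_t(h_{t-1})\in\mathbb R^n,\qquad t\in[T].$$

The input $x_t$ is part of the map $f_t$. For example, $f_t(h)=\rho(Ah+Bx_t)$ is $\|A\|$-Lipschitz whenever the activation $\rho$ is 1-Lipschitz. We take $h_0=0$, since another initial state can be absorbed into $f_1$. Vector norms are Euclidean, and logarithms are base 2 unless marked.

**Definition 1** (Stack). *A stack of depth $\Delta$ and width $W$ consists of LDS*

$$s^{(i)}_t=A^{(i)}_t s^{(i)}_{t-1}+b^{(i)}_t\in\mathbb R^W,\qquad s^{(i)}_0=0,\qquad i\in[\Delta],$$

*with $s^{(0)}=0$. Each pair $(A_t^{(i)},b_t^{(i)})$ is produced by a local rule, which may depend on $i$ and $t$. The rule reads $s^{(i-1)}_{t-1}$ and $s^{(i-1)}_t$, and evaluates $f_t$ at one batch of at most $W$ points. It has no other access to the RNN. The output $\hat h_t$ consists of the first $n$ coordinates of $s_t^{(\Delta)}$.*

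Stacks are deterministic and causal. A row of $A_t^{(i)}$ may be zero, so a layer can also perform pointwise computations and pass earlier results upward.

Our rules use exact real arithmetic, square roots and comparisons. They have size $W^{O(1)}$ and depth $O(\log W)$. By the parallel scan [Ladner and Fischer, 1980], our stacks therefore run in $O(\Delta\log T\log W)$ time on $TW^{O(1)}$ processors, counting an evaluation of $f_t$ as one operation.

**Related Work.** The additive LDStack of Kaul [2020] keeps its transition matrix fixed. The multiplicative variant in that paper lets the matrix depend on the layer below, as we do. Parallel Newton methods [Danieli et al., 2023; Lim et al., 2024] use the Jacobian at the previous iterate. Gonzalez et al. [2026] express Newton, Picard and Jacobi iterations as stacks of LDS. All of these iterate on a single candidate trajectory. Our layers carry many candidates, together with a distribution over them.

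## 3 Certifying Trajectories by Averaging

In Sections 3 and 4 the RNN is *normalized*: each $f_t$ is 1-Lipschitz and takes values in the unit ball.

**Definition 2** (Certified path). *Points $c_a,\dots,c_b$ form a certified path, with charges $e_{a+1},\dots,e_b\ge0$, if*

$$\|f_t(h)-c_t\|^2\le\|h-c_{t-1}\|^2+e_t\qquad\text{for all }h\in\mathbb R^n\text{ and }a<t\le b.$$

Write $e(a,t]=e_{a+1}+\dots+e_t$. An exact trajectory $g_t=f_t(g_{t-1})$, from any starting point, is certified with zero charges. Summing the definition along $g$ gives

$$\|g_t-c_t\|^2\le\|g_a-c_a\|^2+e(a,t].\tag{1}$$

A *particle* is a finitely supported random process that alternates between rounding and stepping. It starts at a fixed point $Y_a$. At time $t$ it draws $X_t$, whose conditional mean given the past is $Y_t$. It then sets $Y_{t+1}=f_{t+1}(X_t)$. A *stopping time* $\theta$ decides whether to stop at $t$ after seeing $Y_t$ and before drawing $X_t$. The *cost* up to $\theta$ is

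$$V(\theta)=\mathbf E\sum_{a\le t<\theta}\|X_t-Y_t\|^2 .$$

For a random vector, let $\operatorname{Var}X=\mathbf E\|X-\mathbf EX\|^2$.

**Lemma 1.** *Consider a particle on $[a,b]$.*

*(a) Let $c$ be a certified path and let $\theta\le b$ be a stopping time. The slacks $D_t=\|X_{t-1}-c_{t-1}\|^2+e_t-\|Y_t-c_t\|^2$ are nonnegative, and*

$$\mathbf E\|Y_\theta-c_\theta\|^2+\mathbf E\sum_{a<t\le\theta}D_t=\|Y_a-c_a\|^2+\mathbf E\,e(a,\theta]+V(\theta).$$

*(b) The mean path $\mathbf EY_t$ is certified with charges $\operatorname{Var}X_{t-1}-\operatorname{Var}Y_t$. Its total charge up to time $t$ is at most $V(t)$.*

It thus suffices to find a particle with low cost and few possible states. A grid of spacing $\delta$ gives cost $O(nT\delta^2)$, which is useful only if the grid has about $T^{n/2}$ points or more. The next section reduces this to polylogarithmically many.

**Related Work.** Parallelizing a recurrence by tabulating it goes back to Nievergelt [1964]. Markov chain approximation and mean-preserving rounding are also classical [Kushner and Dupuis, 2001; Pagès and Wilbertz, 2012]. Under the usual correspondence between 1-Lipschitz maps and monotone operators, Definition 2 describes the enlargement of Burachik et al. [1997], which is closely tied to the function of Fitzpatrick [1988]. The first claim of Lemma 1(b) is a form of the transportation formula [Burachik et al., 1999]. Minimizing total charge is analogous to the variational principle of Brezis and Ekeland [1976].

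## 4 Reducing $n$-State RNNs to $(n-1)$-State RNNs

Assume $T=K^L$ for integers $K\ge2$ and $L\ge1$. This section establishes the following result.

**Proposition 1.** *There is a stack of depth $(CL)^{2n}$ and width $(nK\log T)^{Cn^2}$ that achieves $\max_t\|\hat h_t-h_t\|\le1/T$ on every normalized RNN of size $n$. Here $C$ is an absolute constant.*

The proof is by induction on $n$. When $n=0$ there is nothing to compute. So suppose that a stack of depth $\Delta_{n-1}$ and width $W_{n-1}$ handles size $n-1$. Set

$$M=KL,\qquad \eta=\frac1{256K},\qquad \delta=\frac1{2^{20}nM^3},\qquad \nu=\frac1{2^{14}M^2}.$$

Let $\sigma$ be the largest integer power of two with $T\sigma^2\le 1/(4T^2)$.

### 4.1 Bases and Guides

The current estimate is called the *base*. It is a certified path $c$ on $[0,T]$ with $c_0=0$, $\|c_t\|\le1$ and $e_t\ge\sigma^2$.

Displacements from the base are discretized at every scale. In each shell $2^{j-1}\le\|y\|\le2^j$ between the radii $\sigma$ and $2$, take a maximal $2^{j-5}$-separated set. By comparing volumes, it has at most $65^n$ points. Let $Q$ be the union of these sets, together with one vector of norm $\sigma$. Then $|Q|=O(65^n\log T)$.

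For $\sigma\le\|y\|\le2$, choose $q(y)\in Q$ with $\|y-q(y)\|\le\|q(y)\|/16$. For $\|y\|<\sigma$, let $q(y)$ be the vector of norm $\sigma$.

A *block of level $\ell$* is an interval $[jK^\ell,(j+1)K^\ell]\subseteq[0,T]$, where $j$ is an integer.

**Definition 3** (Guide). *A guide for the block $[a,b]$ and the offset $q$ is a certified path $p$ on $[a,b]$ that starts at $p_a=c_a+q$, and whose charges $e'$ satisfy*

$$e'(a,t]\le\eta\big(\|q\|^2+e(a,t]\big)\qquad\text{for all }t\in[a,b].\tag{2}$$

At level 0, one exact step is a guide. At level $L$, a guide with offset $0$ is a new estimate, with at most $\eta$ times the charge of the base. The next result connects these extremes.

**Proposition 2.** *Suppose a stack has computed a base, and guides for all blocks of level at most $\ell<L$ and all offsets in $Q$. Then $\Delta_{n-1}+O(1)$ further layers compute guides for all blocks of level $\ell+1$ and all offsets in $Q\cup\{0\}$.*

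### 4.2 Legs and Tracks

Fix a block $[a_0,b_0]$ of level $\ell+1$ and an offset $q_0\in Q\cup\{0\}$. The new guide will be the mean of a particle started at $Y_{a_0}=c_{a_0}+q_0$.

For $a_0\le a<b_0$, let $[a,a^+]$ be the longest block of level at most $\ell$ that begins at $a$. Let $k(a)$ be the number of hops $a\mapsto a^+$ needed to reach $b_0$. There are at most $K$ hops at each level, so $k(a)\le M$. Since blocks are nested, $a\le v<a^+$ implies $v^+\le a^+$.

**Legs.** The particle's run is divided into legs, the first of which begins at $a_0$. A leg beginning at time $a$ has offset $q=q(Y_a-c_a)$ and *scale* $r=\|q\|$. These are defined because $\|Y_a-c_a\|\le2$. The leg uses the known guide $p$ for $[a,a^+]$ and $q$. Its *deadline* $\tau$ is the first $t>a$ at which

$$t=a^+,\qquad\text{or}\qquad e(a,t]\ge r^2,\qquad\text{or}\qquad\|p_t-c_t\|\le r/4.\tag{3}$$

The deadline is determined by $a$ and $q$. The leg ends at time $\theta$, the earlier of $\tau$ and the first $t>a$ with $\|Y_t-c_t\|>2r$. Unless $\theta=b_0$, the next leg begins at $\theta$.

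**Grids.** During the leg, the grid at time $t$ is $c_t+rZ$, where $Z=\delta\mathbb Z^n\cap[-3,3]^n$. To *round* a point within $3r$ of $c_t$, move each coordinate independently to one of the two adjacent grid values, preserving its mean. This has variance at most $n\delta^2r^2/4$.

**Tracks.** The coordinate to be frozen is

$$\phi_t(h)=\|h-c_t\|^2-\|h-p_t\|^2 .$$

It is affine in $h$. For $a\le t<\tau$, its gradient $2(p_t-c_t)$ has norm greater than $r/2$.

Take a time $v\in[a,\tau)$ and a grid point $z_v\in c_v+rZ$. Let $H_t$ be the hyperplane $\{h:\phi_t(h)=\phi_v(z_v)\}$, and let $o_t$ be its closest point to $c_t$. Let $P_t$ be the nearest-point map onto the disc of radius $2r$ about $o_t$ in $H_t$. Define

$$z_t=P_tf_t(z_{t-1})\qquad\text{for }v<t<\min(v^+,\tau).\tag{4}$$

This is a normalized RNN of size $n-1$. To see this, write points of $H_t$ as $o_t+2rU_t\xi$, where $U_t\in\mathbb R^{n\times(n-1)}$ has orthonormal columns. In these coordinates the steps are

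$$\xi\mapsto\frac1{2r}U_t^\top\big(P_tf_t(o_{t-1}+2rU_{t-1}\xi)-o_t\big).\tag{5}$$

They are 1-Lipschitz and take values in the unit ball. The starting point $z_v$ is absorbed into the first step, and steps at or after the deadline are replaced by the zero map.

By the induction hypothesis, we obtain points $\hat z_t\in H_t$ with $\hat z_v=z_v$ and $\|\hat z_t-z_t\|\le2r/T$. We call $\hat z$ the *track* from $z_v$. It *expires* at time $v^+$. Figure 1 describes how the particle uses the tracks.

> At time $t<b_0$, given $Y_t$:
>
> 1. If $t=a_0$, or if the current leg ends at $t$, begin a new leg.
> 2. If a leg has just begun, or if the current track expires at $t$, obtain $X_t$ by rounding $Y_t$. *Board* the track that starts from $X_t$.
> 3. Otherwise, let $w_t=Y_t-\hat z_t$ and $\pi_t=\min\{1,\|w_t\|/(\delta r)\}$.
>    - With probability $1-\pi_t$, stay on the track: $X_t=\hat z_t$.
>    - With probability $\pi_t$, *jump*: obtain $X_t$ by rounding $\hat z_t+w_t/\pi_t$, and board the track that starts from $X_t$.

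Figure 1: The particle. In step 3, a small discrepancy $w_t$ is represented by a larger displacement that is taken with small probability.

In both steps 2 and 3, the conditional mean of $X_t$ is exactly $Y_t$. Also $\|w_t/\pi_t-w_t\|\le\delta r$ whenever $\pi_t>0$, so every point being rounded is within $3r$ of $c_t$.

### 4.3 The Cost of the Particle

The frozen coordinate moves a total distance of $O(r)$ during a leg, in expectation. This causes $O(1/\delta)$ jumps. Each jump, together with the expirations that follow it, costs $O(nM\delta^2r^2)$. The total cost therefore tends to zero with $\delta$, whatever the duration of the leg.

**Lemma 2.** *Given the history up to the beginning of a leg of scale $r$, the cost of that leg is at most $\nu r^2$.*

There may be many legs. However, each condition in (3) consumes a limited resource: the remaining hops, the charge of the base, or the distance to the base.

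**Lemma 3.** *For each $u\in(a_0,b_0]$, the scales of the legs that begin before time $u$ satisfy*

$$\mathbf E\sum r^2\le32M\big(\|q_0\|^2+e(a_0,u]\big).$$

Since $32M\nu\le\eta$, the two lemmas give $V(u)\le\eta(\|q_0\|^2+e(a_0,u])$. By Lemma 1(b), the mean of the particle is a guide. The errors of the old guides influence how often the particle jumps, but they never bias it. This is why the same $\eta$ works at every level.

The stack does not sample the particle. At any time, the current leg and track have only $(nK\log T)^{O(n)}$ possible values, and one LDS propagates their exact distribution. Sections 8.4 and 8.5 give this implementation and finish the proofs of Propositions 1 and 2.

**Related Work.** Subtracting two nearly monotone squared distances is a standard way to prove convergence of nonexpansive iterations [Opial, 1967; Combettes, 2001]. We use it quantitatively, to remove a dimension. Nesting interval decompositions, with a number of nestings that is independent of the sequence length, is reminiscent of factorization forests [Simon, 1990].

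## 5 Approximating Lipschitz RNNs at Optimal Depth

Let $\mathcal F(n,T,\lambda,R)$ be the class of RNNs of size $n$ and length $T$ whose steps are $\lambda$-Lipschitz and whose states satisfy $\|h_t\|\le R$. We take $\lambda\ge1$. A stack has *error $\epsilon$* on this class if $\max_t\|\hat h_t-h_t\|\le\epsilon$ for every member. Assume $0<\epsilon\le R/4$, and define

$$\kappa=\lambda^{T-1}R/\epsilon .$$

After rescaling and recentering, each use of Proposition 1 divides the error by $T$. This gives the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For any integer $2\le K\le T$, there is a stack with error $\epsilon$ on $\mathcal F(n,T,\lambda,R)$ whose depth and width satisfy*

$$\Delta\le\big(C\lceil\log_KT\rceil\big)^{2n}\,(1+\log_T\kappa),\qquad W\le(nK\log T)^{Cn^2}.$$

The dependence on $\kappa$ is necessary.

**Theorem 2.** *Every stack of width $W$ with error $\epsilon$ on $\mathcal F(n,T,\lambda,R)$ has depth*

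$$\Delta\ge\min\left\{T,\ \frac{\log(\kappa/2)}{\log(2TW)}\right\}.$$

*The same bound holds for any deterministic algorithm that uses $\Delta$ rounds and evaluates each $f_t$ at no more than $W$ points per round.*

**Corollary 1.** *Fix $n\ge1$ and $\gamma\in(0,1]$. Constant factors below may depend on them.*

*(a) Error $\epsilon$ is achieved at depth $O(\log^{2n-1}T\cdot\log(T\kappa))$ and width $\mathrm{polylog}(T)$.*

*(b) For all sufficiently large $T$, the least depth that achieves error $\epsilon$ at width $T^\gamma$ is $\Theta(\min\{T,\,1+\log_T\kappa\})$, uniformly in $\lambda$, $R$ and $\epsilon$.*

*Proof.* For (a), take $K=2$ in Theorem 1. For (b), take $K=\lceil T^{\gamma/(2Cn^2)}\rceil$. Then $\log_KT=O(1)$, and $W\le T^\gamma$ for large $T$. Depth $T$ always suffices, by the layers $s^{(i)}_t=f_t(s^{(i-1)}_{t-1})$. Conversely, $\kappa\ge4$ and $W\le T$, so Theorem 2 gives $\Delta\ge\min\{T,\frac16\log_T\kappa\}$. This is positive, so also $\Delta\ge1$. $\square$

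**Standard RNNs.** Let $f_t(h)=\rho(Ah+Bx_t)$, with $\|A\|\le1$, a 1-Lipschitz activation $\rho$, and bounded inputs. Then $\|h_t\|\le\sum_{j\le t}\|f_j(0)\|=O(T)$. For inverse-polynomial $\epsilon$ we get $\log_T\kappa=O(1)$, which gives the last two rows of the table in Section 1.

Here $n$ may be replaced by the rank of $A$. If the columns of $S$ are an orthonormal basis of the row space of $A$, then $S^\top h_t$ follows the 1-Lipschitz recurrence $\xi\mapsto S^\top\rho(AS\xi+Bx_t)$. One pointwise step recovers $h_t$ from $S^\top h_{t-1}$.

**Growing state size.** Suppose $\kappa=T^{O(1)}$ and $K=2$. Both depth and width are $T^{o(1)}$ as long as $n=o(\sqrt{\log T/\log\log T})$.

**Diagonal layers.** The entrywise recurrence of Martin and Cundy [2018], on which LDStack is built, is a sufficient primitive. The prefix circuit of Sklansky [1960] composes affine maps in $\lceil\log T\rceil$ stages. Each stage copies one map across the right half of every dyadic interval of a given length, and then composes pointwise. A diagonal LDS with coefficients in $\{0,1\}$ performs the copying. This multiplies the depth by $O(\log T)$ and raises the width to $O(W^2)$.

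**Related Work.** Gonzalez et al. [2025] obtain $O(\log^2T)$ time for parallel Newton iterations, provided an overshoot factor is independent of $T$. They establish this for sufficiently contracting systems, and note that the factor can otherwise be exponential in $T$. Tanoh and Linderman [2026] prove local rates under a negative effective Lyapunov exponent. Lu et al. [2026] relate stability to conditioning in continuous time. These methods scale far better than ours with $n$, but their fast rates do not cover $\mathcal F(n,T,1,R)$. Merrill et al. [2026] simulate logarithmic-precision RNNs by polynomial-size circuits of depth $O(\log^2T)$, without a near-linear bound on work. The proof of Theorem 2 uses a resisting oracle in the manner of Nemirovski and Yudin [1983].

## 6 Conclusion and Future Work

For fixed state size, the depth needed to simulate Lipschitz RNNs is governed by $\log\kappa$, the number of bits of precision that the simulation must resolve. Nonsmooth activations and long memory do not force a deep stack.

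The result is theoretical. Its constants are large, and its width is exponential in $n^2$. Its layers are time-varying, use discontinuous rules, and assume exact arithmetic. It does not show that the original additive LDStack converges quickly. At polylogarithmic width, our upper and lower bounds differ by a power of $\log T$, and we do not know whether that power must grow with $n$. The proof also depends on an inner product, so other norms would need a different argument.

## 7 Broader Impact

This is a mathematical study with no experiments. Its worst-case guarantees may inform the design of parallel solvers, but the construction is not practical in its present form.

## 8 Appendix

### 8.1 Proof of Lemma 1

*Proof.* (a) Definition 2 with $h=X_{t-1}$ gives $D_t\ge0$. Telescoping gives

$$\|Y_\theta-c_\theta\|^2+\sum_{a<t\le\theta}D_t=\|Y_a-c_a\|^2+e(a,\theta]+\sum_{a\le t<\theta}\big(\|X_t-c_t\|^2-\|Y_t-c_t\|^2\big).$$

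The event $t<\theta$ is decided before $X_t$ is drawn, and $X_t$ has conditional mean $Y_t$. So the last sum has expectation $V(\theta)$.

(b) For any fixed $h$, we have $\|f_t(h)-Y_t\|^2\le\|h-X_{t-1}\|^2$. Taking expectations,

$$\|f_t(h)-\mathbf EY_t\|^2+\operatorname{Var}Y_t\le\|h-\mathbf EY_{t-1}\|^2+\operatorname{Var}X_{t-1}.$$

This is the required inequality. Setting $h=\mathbf EY_{t-1}$ shows that the charge is nonnegative. Finally, $\operatorname{Var}X_t-\operatorname{Var}Y_t=\mathbf E\|X_t-Y_t\|^2$ and $\operatorname{Var}Y_a=0$. Hence the charges up to time $t$ sum to $V(t)-\operatorname{Var}Y_t$. $\square$

### 8.2 Proof of Lemma 2

We first record two estimates for a leg beginning at $a$. The choice of $q$ always gives

$$\|Y_a-c_a\|\le\tfrac{17}{16}r.\tag{6}$$

Next, suppose $e(a,t]<r^2$ for some $t\in(a,a^+]$. Since $e_{a+1}\ge\sigma^2$, we have $r>\sigma$. So $q$ is within $r/16$ of $Y_a-c_a$. Together with (2) and $\eta\le1/512$, this gives

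$$\|Y_a-p_a\|\le r/16\qquad\text{and}\qquad e'(a,t]\le r^2/256.\tag{7}$$

*Proof of Lemma 2.* Condition on the history up to $Y_a$. Let $V$ be the cost of the leg, which is finite, and let $N$ be its number of jumps.

**Cost per boarding.** Step 2 of Figure 1 has conditional variance at most $n\delta^2r^2/4$. So does step 3 when $\pi_t=1$. When $\pi_t<1$ we have $\|w_t\|=\pi_t\delta r$, and the conditional variance of step 3 is at most

$$\Big((1-\pi_t)\pi_t^2+\pi_t(1-\pi_t)^2+\frac{\pi_tn}4\Big)\delta^2r^2\le2n\pi_t\delta^2r^2 .$$

In every case, the variance is at most $2n\delta^2r^2$ times the conditional probability of boarding.

After a boarding at time $v$, and until the next jump, further boardings in the leg occur only at $v^+,(v^+)^+,\dots$. Thus the start of the leg accounts for at most $M$ boardings, and so does each jump. Therefore

$$V\le2n\delta^2r^2M\,(1+\mathbf EN).\tag{8}$$

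**Variation of the frozen coordinate.** If $\tau=a+1$, then $N=0$ and (8) proves the lemma. Otherwise, let $\theta'=\min(\theta,\tau-1)$. We have $e(a,\tau-1]<r^2$, so (7) applies at $t=\tau-1$.

Let $D_t$ and $D'_t$ be the slacks of the particle against $c$ and $p$. By Lemma 1(a),

$$\mathbf E\sum_{a<t\le\theta'}D_t\le\tfrac{289}{256}r^2+r^2+V,\qquad\mathbf E\sum_{a<t\le\theta'}D'_t\le\tfrac{2}{256}r^2+V.$$

The definition of $\phi$ gives $\phi_t(Y_t)-\phi_{t-1}(X_{t-1})=(e_t-D_t)-(e'_t-D'_t)$. The four quantities $e_t,D_t,e'_t,D'_t$ are nonnegative. Adding their bounds,

$$\mathbf E\sum_{a<t\le\theta'}\big|\phi_t(Y_t)-\phi_{t-1}(X_{t-1})\big|\le4r^2+2V.\tag{9}$$

**Number of jumps.** Suppose step 3 is used at time $t$ in this leg. Then $a<t<\theta$, so $t\le\theta'$ and $\|Y_t-c_t\|\le2r$. The orthogonal projection of $Y_t$ onto $H_t$ is therefore within $2r$ of $o_t$, and so it equals $P_tY_t$. Since $X_{t-1}=\hat z_{t-1}\in H_{t-1}$,

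$$\|Y_t-P_tY_t\|=\frac{|\phi_t(Y_t)-\phi_{t-1}(X_{t-1})|}{2\|p_t-c_t\|}\le\frac2r\big|\phi_t(Y_t)-\phi_{t-1}(X_{t-1})\big|.$$

By (4) and the accuracy of the track,

$$\|P_tY_t-\hat z_t\|\le\|\hat z_{t-1}-z_{t-1}\|+\|z_t-\hat z_t\|\le4r/T.$$

The sum of these two bounds controls $\|w_t\|$. Summing over the uses of step 3 and applying (9) gives $\mathbf E\sum\|w_t\|\le12r+4V/r$. Hence

$$\mathbf EN=\mathbf E\sum\pi_t\le(12+4V/r^2)/\delta .$$

Substituting into (8), we get $V\le26nM\delta r^2+8nM\delta V$. Since $8nM\delta\le1/2$, it follows that $V\le52nM\delta r^2\le\nu r^2$. $\square$

### 8.3 Proof of Lemma 3

*Proof.* Stop the particle at time $u$. In this proof, $\tau$ and $\theta$ stand for $\min(\tau,u)$ and $\min(\theta,u)$. Define

$$\omega(t)=1+k(t)/M\quad(t<u),\qquad\omega(u)=0,\qquad\Phi_t=\omega(t)\|Y_t-c_t\|^2 .$$

Then $1\le\omega(t)\le2$ for $t<u$. Condition on the history up to the beginning $a<u$ of a leg, and put $\bar e=\mathbf E\,e(a,\theta]$. We will show that

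$$\mathbf E\Phi_\theta+\frac{r^2}{4M}\le\Phi_a+8\bar e.\tag{10}$$

There are at most $T$ legs, and they partition $[a_0,u]$. Summing (10) and taking expectations therefore gives $\mathbf E\sum r^2\le4M(2\|q_0\|^2+8e(a_0,u])$, which implies the lemma.

**Early endings are rare.** Let $g$ be the exact trajectory with $g_a=Y_a$. Lemma 1(a), applied to $g$, and Lemma 2 give

$$\mathbf E\|Y_\theta-g_\theta\|^2\le\nu r^2.\tag{11}$$

By (1) and (6),

$$e(a,t]<r^2\quad\Longrightarrow\quad\|g_t-c_t\|\le\tfrac32r.\tag{12}$$

If $\theta<\tau$, then $e(a,\theta]<r^2$ and $\|Y_\theta-c_\theta\|>2r$. This forces $\|Y_\theta-g_\theta\|>r/2$. By Markov's inequality, $\Pr(\theta<\tau)\le4\nu$.

**Case 1: $e(a,\tau]\ge r^2$.** Here $\bar e\ge(1-4\nu)r^2\ge r^2/2$. Lemma 1(a), applied to $c$, gives

$$\mathbf E\Phi_\theta\le2\big((\tfrac{289}{256}+\nu)r^2+\bar e\big)\le7\bar e.$$

Also $r^2/(4M)\le\bar e$. This proves (10).

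**Case 2: $e(a,\tau]<r^2$.** Now (7) holds at $t=\tau$. In particular, $\Phi_a\ge\|Y_a-c_a\|^2\ge(\frac{15}{16}r)^2\ge\frac78r^2$. We claim that

$$\omega(\tau)\|g_\tau-c_\tau\|^2\le\Phi_a-\frac{r^2}{2M}+2e(a,\tau].\tag{13}$$

By (3), one of the following applies.

- If $\tau=u$, the left side is zero and the right side is nonnegative.
- If $\tau=a^+<u$, then $\omega(\tau)=\omega(a)-1/M$. By (1), the left side is at most $\Phi_a-\|Y_a-c_a\|^2/M+2e(a,\tau]$.
- If $\|p_\tau-c_\tau\|\le r/4$, apply (1) to the guide. By (7), $\|g_\tau-p_\tau\|\le r/8$. The left side is then at most $2(3r/8)^2\le\Phi_a-r^2/2$.

Each possibility gives (13).

On the event $\theta<\tau$, (12) gives $\omega(\theta)\|g_\theta-c_\theta\|^2\le\frac92r^2$. Since $\Phi_a\ge r^2/(2M)$, combining this with (13) yields

$$\mathbf E\big[\omega(\theta)\|g_\theta-c_\theta\|^2\big]\le\Phi_a-\frac{r^2}{2M}+2\bar e+18\nu r^2 .$$

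By (12) again,

$$\|Y_\theta-c_\theta\|^2\le\|g_\theta-c_\theta\|^2+3r\|Y_\theta-g_\theta\|+\|Y_\theta-g_\theta\|^2 .$$

Multiply by $\omega(\theta)\le2$, take expectations, and use (11). The result is

$$\mathbf E\Phi_\theta\le\Phi_a-\frac{r^2}{2M}+2\bar e+(6\sqrt\nu+20\nu)r^2 .$$

Finally, $6\sqrt\nu+20\nu\le26\sqrt\nu=26/(128M)\le1/(4M)$. This proves (10). $\square$

### 8.4 Proof of Proposition 2

*Proof.* Section 4.3 shows that the mean of the particle, with the charges of Lemma 1(b), is a guide. It remains to compute it within Definition 1.

**Labels.** After rounding at time $t$, label the particle by $(j,q,i,\zeta)$. Here $j$ is the level of its guide's block, $q\in Q$ is its offset, $i\le j$ is the level of its track's block, and $\zeta\in Z$ indexes the track's starting point.

At each level, exactly one block $[a,b]$ has $a\le t<b$. So $t$ and the label determine the leg, the track and the position $X_t$. By Figure 1, they also determine the distribution of the next label. Thus the labels form a Markov chain, with at most

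$$m=L^2\,|Q|\,|Z|\le(nK\log T)^{O(n)}$$

states.

Blocks of the same level share one group of coordinates in the stack. To restart an LDS on a new block, set its transition matrix to zero at the first step of the block. A guide's initial point $c_a+q$ is available from the base, so it needs no storage. All quantities at time 0 are constants, because $c_0=0$.

**Layers.** We add the following layers, copying the base and the known guides upward through them.

1. For each $(j,q)$, compute the running sum $e(a,t]$. Then compute a flag that records whether (3) has occurred in the current block. For each label, hold the value $\phi_v(z_v)$ throughout the track's block. These are scalar LDS, and they take $O(1)$ layers.

2. For each label, run a copy of the stack for size $n-1$ on the maps (5), restarting it on every block of level $i$. By causality, a stack for length $T$ also works on shorter sequences. The point $o_t$, the map $P_t$, and a basis $U_t$ given by a Householder reflection are explicit functions of the stored data. So a query to (5) needs only data at times $t-1$ and $t$, and one query to $f_t$. This takes $\Delta_{n-1}$ layers. One more layer records the position of every label at every time.

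3. For each $q_0\in Q\cup\{0\}$, propagate the distribution $\mu_t$ of the label. At time $t$, the rule evaluates $f_t$ at the $m$ or fewer positions from time $t-1$. It then fills in the transition matrix $A_t$ specified by Figure 1, so that $\mu_t=A_t\mu_{t-1}$. Labels whose deadline has passed carry no mass, and their columns are set to zero. When $t$ begins a block of level $\ell+1$, the rule instead sets $A_t=0$ and supplies the initial distribution as the additive term. This takes one layer.

4. From $\mu_{t-1}$, the positions at time $t-1$, and their images under $f_t$, compute $\mathbf EY_t$ and $\operatorname{Var}X_{t-1}-\operatorname{Var}Y_t$. This takes one layer.

The total depth is $\Delta_{n-1}+O(1)$. The width, and the number of queries per rule, are at most $mW_{n-1}+O(nm^2)$. $\square$

### 8.5 Proof of Proposition 1

*Proof.* Start with $c_t=0$ and $e_t=1$. This is a base, because each $f_t$ takes values in the unit ball.

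One *phase* proceeds as follows. Compute the level-0 guides by exact steps, and apply Proposition 2 for $\ell=0,\dots,L-1$. Take the resulting guide for $[0,T]$ and offset $0$, and add $\sigma^2$ to each of its charges. This path starts at $0$, and its other points are averages of points in the unit ball. So it is a new base. Its total charge is at most $\eta\,e(0,T]+T\sigma^2$.

After $3L$ phases, the total charge is at most

$$\eta^{3L}T+2T\sigma^2\le\frac1{256T^2}+\frac1{2T^2}\le\frac1{T^2}.$$

By (1), the final base satisfies $\|c_t-h_t\|\le1/T$ for all $t$.

The guides are discarded after each phase. Thus

$$\Delta_n\le3L^2\big(\Delta_{n-1}+O(1)\big),\qquad W_n\le mW_{n-1}+O(nm^2),\qquad\Delta_0=W_0=0.$$

These recurrences give the stated depth and width.

Finally, consider the complexity of a rule. It performs at most $n$ nested changes of coordinates of the form (5), each of depth $O(\log(n+1))$. It also performs a constant number of stages of selections, products and sums, each over polynomially many items. Taking $W$ equal to the stated bound, every rule has size $W^{O(1)}$ and depth $O(\log W)$. $\square$

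### 8.6 Proof of Theorem 1

*Proof.* Define

$$\tilde h_t=\frac{h_t}{R\lambda^{t-1}},\qquad\tilde f_t(y)=\frac{f_t(R\lambda^{t-2}y)}{R\lambda^{t-1}}.$$

The maps $\tilde f_t$ are 1-Lipschitz, their trajectory is $\tilde h$, and $\|\tilde h_t\|\le1$. It suffices to approximate $\tilde h$ to within $1/\kappa$.

Suppose a stack has computed $y$ with $y_0=0$ and $\max_t\|y_t-\tilde h_t\|\le\beta$. Initially, take $y=0$ and $\beta=1$. Let $\Pi$ be the nearest-point map onto the unit ball. The maps

$$\xi\mapsto\Pi\!\left(\frac{\tilde f_t(y_{t-1}+\beta\xi)-y_t}{\beta}\right)$$

form a normalized RNN. Its trajectory is $(\tilde h_t-y_t)/\beta$, because $\Pi$ fixes these points. A query to this RNN uses $y_{t-1}$, $y_t$ and one query to $f_t$.

Let $L=\lceil\log_KT\rceil$, and pad with zero maps to length $K^L\le T^2$. By causality, the padded positions need not be computed. Proposition 1 approximates the normalized trajectory to within $1/T$. This yields a new $y$ with error at most $\beta/T$.

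Repeat $\lceil\log_T\kappa\rceil$ times, and undo the scaling. Only $y$ is carried from one repetition to the next, which adds $n$ to the width. Enlarging $C$ gives the stated bounds. $\square$

### 8.7 Proof of Theorem 2

*Proof.* It suffices to take $n=1$, since a scalar RNN can act on the first coordinate of $\mathbb R^n$ and set the others to zero. Assume $\Delta<T$. Put $\Lambda=2TW$, $d_1=R$, and $d_{k+1}=\min\{R,\lambda d_k/\Lambda\}$. We use the maps

$$f_1(y)=h_1,\qquad f_{k+1}(y)=\max\{0,\ h_{k+1}-\lambda|y-h_k|\}\quad(1\le k\le\Delta),$$

where the numbers $h_k\in[0,d_k]$ will be chosen adaptively. For $t>\Delta+1$, set $f_t(y)=\min\{R,\lambda|y|\}$. Queries to these last maps are always answered truthfully. Every such RNN belongs to $\mathcal F(1,T,\lambda,R)$, and its first $\Delta+1$ states are the chosen numbers.

We maintain the following invariant. Before round $k$:

- $h_1,\dots,h_{k-1}$ are fixed;
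- every $h_k\in[0,d_k]$ is consistent with the answers given for $f_1,\dots,f_k$;
- all answers given for $f_{k+1},\dots,f_{\Delta+1}$ were zero.

This holds for $k=1$. Once the algorithm announces its queries for round $k$, it has queried $f_{k+1}$ at no more than $kW$ points in total. These points cut $[0,d_k]$ into at most $TW$ intervals. Fix $h_k$ to be the midpoint of the longest one. It is at least $d_k/\Lambda$ away from every such query.

Answer the queries to $f_1,\dots,f_k$ truthfully, and answer zero for $f_{k+1},\dots,f_{\Delta+1}$. For every $h_{k+1}\in[0,d_{k+1}]$, the map $f_{k+1}$ vanishes at all of its queries so far. This restores the invariant.

After $\Delta$ rounds, both $h_{\Delta+1}=0$ and $h_{\Delta+1}=d_{\Delta+1}$ are consistent with all answers. The first choice gives $h_T=0$. Since $d_{\Delta+1}=R\min\{1,\lambda/\Lambda\}^\Delta$, the second gives

$$h_T=\min\{R,\ \lambda^{T-1-\Delta}d_{\Delta+1}\}\ge R\min\{1,\ \lambda^{T-1}\Lambda^{-\Delta}\}.$$

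The algorithm returns the same output in both cases, so this quantity is at most $2\epsilon$. Because $2\epsilon<R$, we must have $R\lambda^{T-1}\Lambda^{-\Delta}\le2\epsilon$. That is, $\Lambda^\Delta\ge\kappa/2$. $\square$
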